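# A Decision Procedure for Cognitive Attitudes under Maximal Ignorance

Claude

*Autonomous unpublished manuscript*

## Abstract

In the belief base semantics, the maximal ignorance model assumes nothing beyond the agents' actual beliefs. It is uncountable, and existing model checkers replace it with a model built from a finite vocabulary. We show that the answer can change forever as the vocabulary grows. We then prove that the maximal ignorance model itself is decidable. The result covers belief expansion, forgetting, and all modalities given by Boolean combinations of the relations for belief, attraction and repulsion. These include only believing, distributed belief and strong motivation. Beliefs are not required to be correct or introspective, and common belief is not included. Model checking is TOWER-complete for this language, already with one agent. It is $\mathrm{P}^{\mathrm{NEXP}}$-complete for the dynamic language of de Lima, Lorini, Perrotin and Schwarzentruber, and PSPACE-complete for their static language. We also determine which formulas can be only believed. This refutes a published equivalence between the model and the belief structures of Fagin, Halpern and Vardi.

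## Introduction

To describe a group of agents, one usually lists what each of them believes and desires, and intends that they have no further information. Making this intention precise requires a model that contains every possibility the description leaves open, including every possibility about the minds of the others. Such universal models have been studied in epistemic logic (Fagin, Halpern, and Vardi 1991), in game theory (Mariotti, Meier, and Piccione 2005) and in the theory of only knowing (Levesque 1990; Halpern and Lakemeyer 2001; Belle and Lakemeyer 2010).

Belief bases give a very simple construction (Lorini 2019, 2020). A state consists of a valuation and a set of explicit beliefs for each agent, and the *maximal ignorance model* contains all states. De Lima et al. (2025) showed that the same states also determine what attracts and repels an agent. A finite list of beliefs thus specifies a complete model of epistemic and motivational attitudes.

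It was not known how to compute with this model. Lorini (2019) gave a PSPACE lower bound for model checking. The algorithms of de Lima, Lorini, and Schwarzentruber (2023) and de Lima et al. (2025) need a further input, a finite vocabulary listing every formula an agent could believe. That input is a substantial assumption: we will see a formula whose truth value never stabilizes as the vocabulary grows.

In this paper we remove the vocabulary. We regard the states as a Cantor space, in which an agent's epistemic alternatives form a closed set and her attractive and repulsive alternatives form open sets. We give a finite recursive description of the modal types that occur in this space and of their closures (Theorem 1). From it we obtain a characterization of what can be only believed (Theorem 2) and a decision procedure for all Boolean combinations of the three kinds of relation. For that language the problem is TOWER-complete, so no elementary algorithm exists (Theorem 3). For the two languages of de Lima et al. (2025) the complexity is much lower, and we determine it exactly (Theorem 4). Like them, we impose neither correctness nor introspection on beliefs.

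**Related work.** Boolean combinations of accessibility relations go back to Gargov and Passy (1990). Over arbitrary Kripke models their satisfiability problem is in NEXP (Lutz and Sattler 2001), but this does not tell us what is true in one particular infinite model. For implicit belief alone, the validities of the maximal ignorance model are those of the modal logic K (Lorini 2019). For only believing, Theorem 26 of that paper identifies them with the validities of belief structures. We give a counterexample. Closed sets of alternatives appear in the models of Mariotti, Meier, and Piccione (2005), and Brandenburger and Keisler (2006) proved that a model cannot make every first-order definable set a set of alternatives.

Our types adapt the normal forms of Fine (1975), and their order resembles a powerdomain order (Plotkin 1976). On formulas of implicit belief, topological closure turns out to obey the reduction law of refinement modal logic (Bozzelli et al. 2014; van Ditmarsch et al. 2025). Alternating refinements were used for lower bounds by Bozzelli, van Ditmarsch, and Pinchinat (2015). Our language has no such quantifier, so our lower bound has to simulate it.

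The proofs are collected in the appendix.

## Belief base semantics

This section recalls the semantics of de Lima et al. (2025).

### States

Fix a finite nonempty set $\mathit{Agt}$ of agents and a countably infinite set $\mathit{Atm}$ of atoms. For each agent $i$ there are special atoms $\mathsf{good}_i$ and $\mathsf{bad}_i$. The language $\mathcal L_0$ of explicit belief is
$$\alpha ::= p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\triangle_i\alpha ,$$
where $\alpha\to\beta$ abbreviates $\neg(\alpha\wedge\neg\beta)$.

**Definition 1 (State).** A state $x=((B_i)_{i\in \mathit{Agt}},V)$ consists of belief bases $B_i\subseteq\mathcal L_0$ and a set $V\subseteq \mathit{Atm}$. It satisfies $p$ if $p\in V$, and $\triangle_i\alpha$ if $\alpha\in B_i$. It is *finite* if all its components are finite. The set of all states is $\mathbf S$, and $x_\emptyset$ is the state whose components are all empty.

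### Accessibility relations

**Definition 2 (Alternatives).** Let $\|\alpha\|$ be the set of states satisfying $\alpha$. The epistemic, attractive and repulsive alternatives of $i$ at $x$ are
$$\mathcal E_i(x)=\bigcap_{\alpha\in B_i}\|\alpha\|,\qquad \mathcal A_i(x)=\bigcup_{(\alpha\to\mathsf{good}_i)\in B_i}\|\alpha\|,\qquad \mathcal R_i(x)=\bigcup_{(\alpha\to\mathsf{bad}_i)\in B_i}\|\alpha\|.$$

### Models

**Definition 3 (Model).** A model is a pair $(x,U)$ with $x\in U\subseteq\mathbf S$. It has *maximal ignorance* if $U=\mathbf S$. For a vocabulary $\Gamma=(\Gamma_i)_{i\in \mathit{Agt}}$ with $\Gamma_i\subseteq\mathcal L_0$, the set $\mathbf S_\Gamma$ consists of the states with $B_i\subseteq\Gamma_i$ for all $i$.

## Language

The language $\mathcal L^*$ has relation terms $\rho$, programs $\pi$ and formulas $\varphi$:
$$\begin{aligned}
\rho&::=\mathcal E_i\mid\mathcal A_i\mid\mathcal R_i\mid\overline\rho\mid\rho\cap\rho\mid\rho\cup\rho,\\
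\pi&::=+_i\alpha\mid-_i\alpha\mid\pi;\pi\mid\pi\cup\pi\mid{?\varphi},\\
\varphi&::=\alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_\rho\varphi\mid[\pi]\varphi .
\end{aligned}$$

**Definition 4 (Satisfaction relation).** The bar denotes complement. We put $(x,U)\models\Box_\rho\varphi$ if $(y,U)\models\varphi$ for all $y\in U\cap\rho(x)$. The programs $+_i\alpha$ and $-_i\alpha$ insert $\alpha$ into $B_i$ and delete it from $B_i$, provided that the result is in $U$. The other constructs have their usual meaning in dynamic logic.

The duals are $\Diamond_\rho$ and $\langle\pi\rangle$. We write $\Box_i$ and $\Diamond_i$ when $\rho=\mathcal E_i$. The *depth* of a formula is its nesting depth of operators $\Box_\rho$, including those in tests.

| Attitude towards $\varphi$ | Formula |
|---|---|
| implicit belief | $\Box_i\varphi$ |
| complete attraction, complete repulsion | $\Box_{\overline{\mathcal A_i}}\neg\varphi$, $\ \Box_{\overline{\mathcal R_i}}\neg\varphi$ |
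| realistic attraction, realistic repulsion | $\Box_{\mathcal E_i\cap\overline{\mathcal A_i}}\neg\varphi$, $\ \Box_{\mathcal E_i\cap\overline{\mathcal R_i}}\neg\varphi$ |
| strong motivation | $\Box_{\overline{\mathcal A_i}\cup\mathcal R_i}\neg\varphi$ |
| only believing, written $\mathsf O_i\varphi$ | $\Box_i\varphi\wedge\Box_{\overline{\mathcal E_i}}\neg\varphi$ |
| distributed belief of $G$ | $\Box_{\bigcap_{i\in G}\mathcal E_i}\varphi$ |

*Table 1: Some attitudes expressible in $\mathcal L^*$.*

The language $\mathcal L_{\mathsf{dyn}}$ of de Lima et al. (2025) allows only the five kinds of relation in the first three rows of Table 1. Their static language $\mathcal L$ is its program-free fragment. They propose strong motivation as a subject for future work.

One might hope to evaluate formulas in $\mathbf S$ by taking a large enough vocabulary. This fails even for one agent's implicit beliefs.

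**Proposition 1.** *Let $\varphi_0=\Diamond_1(\Diamond_1\top\wedge\Box_1\Diamond_1\top)$. Then $(x_\emptyset,\mathbf S)\models\varphi_0$. Every finite vocabulary has finite extensions $\Gamma'$ and $\Gamma''$ with $(x_\emptyset,\mathbf S_{\Gamma'})\models\varphi_0$ and $(x_\emptyset,\mathbf S_{\Gamma''})\not\models\varphi_0$.*

From now on we work in $\mathbf S$. We write $x\models\varphi$ for $(x,\mathbf S)\models\varphi$, and $\|\varphi\|$ for the set of such $x$. Satisfiability and equivalence also refer to $\mathbf S$.

## Types

Call the atoms and the formulas $\triangle_i\alpha$ *coordinates*. A state is an arbitrary truth assignment to the coordinates, so $\mathbf S$ is a Cantor space under the product topology. Its clopen sets are the sets $\|\alpha\|$ with $\alpha\in\mathcal L_0$. We write $\operatorname{cl}$ for closure. Thus $x\in\operatorname{cl}Y$ means that no explicit fact true at $x$ excludes $Y$.

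Let $J=\mathit{Agt}\times\{0,+,-\}$. We give each coordinate $\triangle_i\beta$ a *sort* in $J$ and a clopen *content*:

- if $\beta$ is $\alpha\to\mathsf{good}_i$, the sort is $(i,+)$ and the content is $\|\neg\alpha\|$;
- if $\beta$ is $\alpha\to\mathsf{bad}_i$, the sort is $(i,-)$ and the content is $\|\neg\alpha\|$;
- otherwise the sort is $(i,0)$ and the content is $\|\beta\|$.

A *signature* is a finite set $P$ of coordinates that contains the special atoms and, with each $\triangle_i\alpha$, every coordinate occurring in $\alpha$. It *covers* $\varphi$ if it contains every coordinate occurring in $\varphi$, as well as $\triangle_i\alpha$ for each program $+_i\alpha$ or $-_i\alpha$ in $\varphi$. Fix a signature $P$, and let $x|P\in2^P$ be the restriction of $x$ to it. The next definition summarizes the beliefs that lie outside $P$.

**Definition 5 (Type of a state).** For $j\in J$, let $H_j(x)$ be the intersection of the contents of those coordinates of sort $j$ that are true at $x$ and are not in $P$. An empty intersection is $\mathbf S$. Put $c_x(y)=\{j\in J:y\in H_j(x)\}$ and
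$$\tau_0(x)=x|P,\qquad \tau_{d+1}(x)=\big(x|P,\ \{(\tau_d(y),c_x(y)):y\in\mathbf S\}\big).$$

**Proposition 2.** *If $P$ covers $\varphi\in\mathcal L^*$ and $\varphi$ has depth at most $d$, then the truth value of $\varphi$ at $x$ can be computed from $\varphi$ and $\tau_d(x)$, in time elementary in their sizes.*

The difficulty is to tell which types occur. Since each $H_j(x)$ is closed, the answer at depth $d+1$ depends on the closures of the types of depth $d$. We therefore describe the types and their closures together.

**Definition 6 (Admissible types).** Let $T_0=2^P$, with equality as the relation $\preceq$. The set $T_{d+1}$ consists of the pairs $(a,\Pi)$ with $a\in2^P$ and $\Pi\subseteq T_d\times2^J$ such that:

- **(T1)** for each $t\in T_d$ there is $b$ with $(t,b)\in\Pi$;
- **(T2)** if $(t,b)\in\Pi$ and $t'\preceq t$, then $(t',b')\in\Pi$ for some $b'\subseteq b$.

On $T_{d+1}$, put $(a',\Pi')\preceq(a,\Pi)$ if $a'=a$ and:

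- **(O1)** for each $(t,b)\in\Pi$ there is $b'\subseteq b$ with $(t,b')\in\Pi'$;
- **(O2)** for each $(t',b')\in\Pi'$ there is $(t,b)\in\Pi$ with $t'\preceq t$ and $b'\subseteq b$.

Each $(T_d,\preceq)$ is a finite preorder. Condition (O1) says that a state excluded by an agent's beliefs remains excluded after a small enough change in those beliefs. Condition (O2) says that every new alternative is close to an old one.

**Theorem 1.** *For every signature and every $d$, the range of $\tau_d$ is exactly $T_d$. Moreover, for all $t\in T_d$ and $x\in\mathbf S$,*
$$x\in\operatorname{cl}\{y:\tau_d(y)=t\}\quad\text{if and only if}\quad t\preceq\tau_d(x).$$

## Only believing

A first consequence is a description of the formulas that can be all that an agent believes. An *ignorance formula* is one built from formulas of $\mathcal L_0$ with $\wedge$, $\vee$ and the operators $\Diamond_j$.

**Theorem 2.** *Let $\varphi\in\mathcal L^*$ have depth $d$ and be covered by $P$.*

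1. *$\mathsf O_i\varphi$ is satisfiable if and only if $\|\varphi\|$ is closed. This holds if and only if the types in $T_d$ at which $\varphi$ is true form an upward closed set.*
2. *Suppose $\varphi$ is built from $\mathcal L_0$ with Boolean connectives and the operators $\Box_j$. Then $\mathsf O_i\varphi$ is satisfiable if and only if $\varphi$ is equivalent to an ignorance formula.*

**Example 1.** The formulas $\mathsf O_i\triangle_jp$ and $\mathsf O_i\neg\Box_jp$ are satisfiable, but $\mathsf O_i\Box_jp$ is not. Indeed, any satisfiable finite description of a state is compatible with $j$ believing some unmentioned formula $p\wedge\dots\wedge p$. So $\|\Box_jp\|$ is dense. It omits $x_\emptyset$, so it is not closed.

Now consider the coherent belief structures of Lorini (2019, Definition 21). Let $i$ consider possible all valuations at the first level. At each higher level, let her consider possible exactly the worlds whose initial segment $(g_0,g_1)$ satisfies $\Box_jp$. Let the other agents consider every world possible. This structure is coherent, since every valuation $g_0$ has such an extension, and it satisfies $\mathsf O_i\Box_jp$. The two semantics therefore have different validities, contrary to the first item of Theorem 26 of that paper.

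## Model checking

*Model checking under maximal ignorance* is the following problem: given a finite state $x$ and a formula $\varphi$, decide whether $(x,\mathbf S)\models\varphi$. Only the input state is finite. The modalities range over states with arbitrary belief bases.

TOWER is the class of problems solvable in time bounded by a tower of exponentials of elementary height. Hardness for it is under elementary reductions (Schmitz 2016).

**Theorem 3.** *For $\mathcal L^*$, model checking under maximal ignorance and satisfiability in $\mathbf S$ are decidable and TOWER-complete. Hardness holds with one agent and without programs.*

The algorithm evaluates the formula on admissible types. For the lower bound we consider states at which every alternative is either attractive or repulsive, but not both. Such a state stores a clopen set of states, which store clopen sets in turn. This gives access to iterated power sets.

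The modalities of $\mathcal L_{\mathsf{dyn}}$ all range over closed sets, and this lowers the complexity. Recall that $\mathrm P^{\mathrm{NEXP}}$ is polynomial time with an oracle for nondeterministic exponential time.

**Theorem 4.** *Model checking under maximal ignorance is $\mathrm P^{\mathrm{NEXP}}$-complete for $\mathcal L_{\mathsf{dyn}}$ and PSPACE-complete for $\mathcal L$, under polynomial-time reductions. Hardness holds with one agent and the state $x_\emptyset$.*

The PSPACE lower bound is due to Lorini (2019). With a finite vocabulary, both problems are PSPACE-complete (de Lima et al. 2025). Removing the vocabulary thus leaves the complexity class of the static language unchanged, while it puts the dynamic language provably outside polynomial time.

## Conclusion

We have shown that cognitive attitudes can be verified from the agents' finite belief bases alone, with no bound on what they might believe in other states. The decision procedure covers only believing, distributed belief, strong motivation, expansion and forgetting. Its description of the maximal ignorance model also shows that this model has a different logic of only believing from belief structures.

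Our TOWER lower bound uses relations, such as $\mathcal A_i\cap\mathcal R_i$, that do not occur in Table 1. The extensions of $\mathcal L$ by strong motivation alone or by only believing alone are decidable by Theorem 3, but we have not determined their exact complexity. We also leave open common belief, and the variants of the model with correct or introspective beliefs.

## Appendix: Proofs

### Proof of Theorem 1

A *colouring* is a map $c:\mathbf S\to2^J$ for which every set $c^j=\{y:j\in c(y)\}$ is closed. Equivalently, each $y$ has a neighbourhood on which the values of $c$ are included in $c(y)$. The colouring is *clopen* if every $c^j$ is clopen. We write $c\le u$ for pointwise inclusion. Each $c_x$ is a colouring.

**Lemma 1.**

1. *If $H_j(x)\subseteq O$ with $O$ open, then $H_j(x')\subseteq O$ for all $x'$ in a neighbourhood of $x$. The same holds for $\mathcal E_i$.*
2. *For every neighbourhood $N$ of $x$ there is a clopen colouring $u\ge c_x$ such that every colouring $c\le u$ equals $c_{x'}$ for some $x'\in N$ with $x'|P=x|P$.*
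3. *For every $a\in2^P$ and every colouring $c$, infinitely many states $x$ have $x|P=a$ and $c_x=c$.*

*Proof.* (1) By compactness, finitely many of the clopen sets that define $H_j(x)$ or $\mathcal E_i(x)$ already have their intersection inside $O$. Require the corresponding coordinates to be true.

(2) Take a finite set $Q\supseteq P$ of coordinates such that $N$ contains every state agreeing with $x$ on $Q$. Let $u^j$ be the intersection of the contents of the coordinates of sort $j$ in $Q\setminus P$ that are true at $x$. Given $c\le u$, let $x'$ agree with $x$ on $Q$ and on the atoms. Make a coordinate of sort $j$ outside $Q$ true exactly when its content includes $c^j$.

Every clopen set is the content of infinitely many coordinates of each sort, because we can replace $\alpha$ by $\alpha\wedge\dots\wedge\alpha$. A closed set is the intersection of its clopen supersets. Hence $H_j(x')=u^j\cap c^j=c^j$.

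(3) Use the same construction with $Q=P$, so that $u^j=\mathbf S$. The atoms outside $P$ can be set freely. ∎

Enumerate the coordinates. A *cell of level $k$* is the set of states with prescribed values on the first $k$ coordinates.

We prove the theorem by induction on $d$. The case $d=0$ is immediate. Assume it for $d$, and write $\tau=\tau_d$. Since $T_d$ is finite, we have:

> $(*)$ Each $y$ has a neighbourhood in which all types are $\preceq\tau(y)$. Every neighbourhood of $y$ contains states of all types $\preceq\tau(y)$.

The main step is to build a colouring with a prescribed set of pairs.

**Lemma 2.** *Let $\Pi\subseteq T_d\times2^J$ satisfy (T2). Let $u$ be a clopen colouring such that:*

- *(i) for each $y$ there is $b\subseteq u(y)$ with $(\tau(y),b)\in\Pi$;*
- *(ii) for each $(t,b)\in\Pi$ there is a state $y_{t,b}$ of type $t$ with $b\subseteq u(y_{t,b})$.*

*Then some colouring $c\le u$ has $\{(\tau(y),c(y)):y\in\mathbf S\}=\Pi$.*

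*Proof.* Call the states $y_{t,b}$ witnesses. We may take them pairwise distinct, since infinitely many atoms affect neither $\tau$ nor $u$. Put
$$O_b=\{y:(\tau(y),b')\in\Pi\text{ for some }b'\subseteq b\}.$$
This set is open by (T2) and $(*)$. Choose a level $k_0$ at which $u$ is constant on cells, distinct witnesses lie in distinct cells, and the cell of each $y_{t,b}$ is included in $O_b$.

We give every cell $C$ of level at least $k_0$ a label $b$ with $C\subseteq O_b$. The *bound* of $C$ is the value of $u$ on $C$ if its level is $k_0$, and the label of its parent cell otherwise. If $C$ contains $y_{t,b}$, label it $b$. Otherwise choose an inclusion-minimal subset $b$ of the bound with $C\subseteq O_b$. Such a subset exists because the bound itself qualifies, by (i) at level $k_0$ and by induction at later levels.

The labels of the cells containing a state $y$ decrease, so they are eventually constant. Let $c(y)$ be their final value. Each $c^j$ is an intersection of clopen sets. Thus $c$ is a colouring, $c\le u$, and $c(y_{t,b})=b$.

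It remains to show that $(\tau(y),b)\in\Pi$ when $y$ is not a witness and $b=c(y)$. As $y\in O_b$, we have $(\tau(y),b')\in\Pi$ for some $b'\subseteq b$. Then $y$ lies in the open set $O_{b'}$. A small enough cell around $y$ is included in $O_{b'}$, contains no witness, and has label $b$. Minimality gives $b'=b$. ∎

Now let $\tau_{d+1}(x)=(a,\Pi)$.

**The type of $x$ is admissible.** Condition (T1) holds because $\tau$ is onto $T_d$. For (T2), let $t'\preceq\tau(y)$. On some neighbourhood of $y$ the values of $c_x$ are included in $c_x(y)$. By $(*)$, that neighbourhood contains a state of type $t'$.

**Every smaller type occurs near $x$.** Let $(a,\Pi')\preceq(a,\Pi)$ in $T_{d+1}$, and let $N$ be a neighbourhood of $x$. Take $u$ from Lemma 1(2). We check the hypotheses of Lemma 2 for $\Pi'$. Hypothesis (i) follows from (O1) and $c_x\le u$. For (ii), let $(t',b')\in\Pi'$. By (O2) there is $y$ with $t'\preceq\tau(y)$ and $b'\subseteq c_x(y)\subseteq u(y)$. By $(*)$, a neighbourhood of $y$ on which $u$ is constant contains a state of type $t'$. Lemmas 2 and 1(2) now give a state in $N$ of type $(a,\Pi')$.

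**Every admissible type occurs.** Let $(a,\Pi')\in T_{d+1}$. The state that agrees with $a$ on $P$ and is false elsewhere has type $(a,T_d\times\{J\})$. We have $(a,\Pi')\preceq(a,T_d\times\{J\})$ by (T1) and reflexivity. The preceding paragraph applies.

**Only smaller types occur arbitrarily near $x$.** Suppose $x$ is in the closure of the states of type $(a',\Pi')$. Then $a'=a$. For each $y$ choose a cell $N_y$ containing $y$ such that all $z\in N_y$ have $\tau(z)\preceq\tau(y)$ and $c_x(z)\subseteq c_x(y)$. By compactness there is a finite set $Y$ whose cells $N_y$ cover $\mathbf S$. Enlarge $Y$, keeping it finite, so that each pair in $\Pi$ is $(\tau(y),c_x(y))$ for some $y\in Y$.

Let $k$ be at least the level of each of these cells. Let $u(z)$ be the union of the values of $c_x$ on the level $k$ cell of $z$. Then $u$ is clopen, $c_x\le u$, and $u(z)\subseteq c_x(y)$ whenever $y\in Y$ and $z\in N_y$. By Lemma 1(1), some $x'$ of type $(a,\Pi')$ has $c_{x'}\le u$. Hence
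$$\tau(z)\preceq\tau(y)\quad\text{and}\quad c_{x'}(z)\subseteq c_x(y)\qquad(y\in Y,\ z\in N_y).$$
Taking $z=y$ gives (O1). Since the cells cover $\mathbf S$, we also get (O2). This completes the induction. ∎

### Proof of Theorem 2

(1) The formula $\mathsf O_i\varphi$ says that $\mathcal E_i(x)=\|\varphi\|$. The sets $\mathcal E_i(x)$ are exactly the intersections of clopen sets, that is, the closed sets. By Proposition 2, $\|\varphi\|$ is a finite union of fibres of $\tau_d$. Theorem 1 gives its closure.

(2) Ignorance formulas define closed sets, by induction and Lemma 1(1). It suffices to show, by induction on depth, that $\operatorname{cl}\|\varphi\|$ is defined by an ignorance formula. Depth zero is clear. Since closure commutes with finite unions, we may assume
$$\varphi=\alpha\wedge\bigwedge_j\Big(\Box_j\psi_j\wedge\bigwedge_k\Diamond_j\chi_{jk}\Big).$$
Let the ignorance formula $\theta_{jk}$ define $\operatorname{cl}\|\psi_j\wedge\chi_{jk}\|$, and put $\theta=\alpha\wedge\bigwedge_{j,k}\Diamond_j\theta_{jk}$. The set $\|\theta\|$ is closed and includes $\|\varphi\|$.

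Conversely, let $x\models\theta$, and let $Q$ be any finite set of coordinates including those of $\alpha$. The beliefs $\beta$ of $j$ at $x$ with $\triangle_j\beta\in Q$ define a clopen superset of $\mathcal E_j(x)$. It meets $\|\theta_{jk}\|$, so it contains a state $y_{jk}\models\psi_j\wedge\chi_{jk}$. Let $x'$ agree with $x$ on $Q$. Make $\triangle_j\beta\notin Q$ true at $x'$ exactly when $\beta$ holds at $y_{jk}$ for every $k$. Then $\mathcal E_j(x')$ consists of the states $y_{jk}$, so $x'\models\varphi$. Hence $x\in\operatorname{cl}\|\varphi\|$. ∎

### Proof of Theorem 3

#### Upper bound

Let $\varphi$ have depth at most $d+1$. Take the least signature that covers $\varphi$ and contains the true coordinates of the input state $x$. Then $\tau_{d+1}(x)=(x|P,T_d\times\{J\})$ by Theorem 1, and Proposition 2 decides whether $x\models\varphi$. For satisfiability, evaluate $\varphi$ at every member of $T_{d+1}$. Each level of Definition 6 is computed from the previous one at the cost of a bounded number of exponentials. Both problems are therefore in TOWER.

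#### Simulating closure

For the lower bound we use one agent and drop her index. It suffices to treat satisfiability, since $\psi$ is satisfiable exactly when $x_\emptyset\models\Diamond\psi$. Let $P$ consist of the special atoms and the other atoms used below. Then $H_+(x)$ and $H_-(x)$ are the complements of $\mathcal A(x)$ and $\mathcal R(x)$. The sets $\mathcal E(x)$ and $H_0(x)$ agree on $\|\mathsf{good}\wedge\mathsf{bad}\|$.

A list of formulas $\chi_1,\dots,\chi_n$ determines the sets
$$\Theta_n=\|\chi_n\|,\qquad\Theta_k=\|\chi_k\|\setminus\operatorname{cl}\Theta_{k+1}\quad(k<n).$$

**Lemma 3.** *From a list of program-free one-agent formulas, one can compute in polynomial time a program-free one-agent formula that is satisfiable if and only if $\Theta_1\ne\emptyset$.*

*Proof.* For $n\ge2$ we define a list of length $n-1$:
$$\chi'_{n-1}=\Diamond_{\overline{\mathcal A}\cap\mathcal R}\chi_{n-1}\wedge\Box_{\mathcal R}\neg\chi_n,\qquad
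\chi'_k=\Box_{\mathcal R}\bot\wedge\Diamond_{\overline{\mathcal A}}\top\wedge\Box_{\overline{\mathcal A}}\chi_k\quad(k<n-1).$$
Let $\Theta'_k$ be its sets. We show by downward induction on $k$:

- (a) If $x\in\Theta'_k$, then $H_+(x)$ meets $\Theta_k$.
- (b) For each $y\in\Theta_k$ there is a closed set $K$ such that every $x$ with $H_+(x)=\{y\}$ and $H_-(x)=K$ is in $\Theta'_k$.
- (c) If $H_-(x)=\mathbf S$, then $x\in\operatorname{cl}\Theta'_k$ if and only if $H_+(x)$ meets $\operatorname{cl}\Theta_k$.

First, (a) and (b) imply (c). If $H_+(x)$ misses $\operatorname{cl}\Theta_k$, the same holds near $x$ by Lemma 1(1), and (a) gives $x\notin\operatorname{cl}\Theta'_k$. Otherwise every clopen superset of $H_+(x)$ contains some $y\in\Theta_k$. Since $H_-(x)=\mathbf S$, Lemma 1(2) allows any closed value for $H_-$. By (b), every neighbourhood of $x$ then meets $\Theta'_k$.

For $k=n-1$, (a) holds because $\mathcal R(x)$ is open and misses $\Theta_n$. For (b), take $K=\operatorname{cl}\Theta_n$. For $k<n-1$, statement (c) for $k+1$ gives
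$$\Theta'_k=\{x:H_-(x)=\mathbf S\text{ and }\emptyset\ne H_+(x)\subseteq\Theta_k\},$$
from which (a) and (b) follow.

By (a), (b) and Lemma 1(3), $\Theta'_1$ is nonempty exactly when $\Theta_1$ is. Repeat until one formula remains. Each round adds $O(n)$ symbols. ∎

#### Nodes

Choose two further atoms $p,s$ and put $r=\mathsf{good}\wedge\mathsf{bad}\wedge s$. Let $r_1,\dots,r_n$ be satisfiable, pairwise incompatible propositional formulas that imply $\mathsf{good}\wedge\mathsf{bad}\wedge\neg s$. The number $n$ is fixed in the next step. Define
$$\mathsf{node}=r\wedge\Box_{\mathcal A\cap\mathcal R}\bot\wedge\Box_{\overline{\mathcal A}\cap\overline{\mathcal R}}\bot,\qquad
\mathsf{fresh}=\mathsf{node}\wedge\Box_{\overline{\mathcal E}}\neg(\mathsf{good}\wedge\mathsf{bad}).$$
States satisfying these formulas are *nodes* and *fresh nodes*. At a node $y$, the open sets $\mathcal A(y)$ and $\mathcal R(y)$ partition $\mathbf S$, so both are clopen. The *marked set* and the *address* of $y$ are
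$$M(y)=\mathcal E(y)\cap\|r\|,\qquad I(y)=\{j:y\models\Diamond r_j\}.$$
A fresh node has $M(y)=\|r\|$ and $I(y)=\{1,\dots,n\}$. Every node $y$ has two properties.

- **(N1)** If $O\supseteq M(y)$ is open, every node $y'$ close enough to $y$ has $\mathcal A(y')=\mathcal A(y)$, $I(y')\subseteq I(y)$ and $M(y')\subseteq O$.
- **(N2)** Let $j\in I(y)$ and let $N$ be a neighbourhood of $y$. There is an open $O$ with $M(y)\subseteq O\subseteq\|r\|$ such that, for every closed $K\subseteq O$, some node $y'\in N$ has $\mathcal A(y')=\mathcal A(y)$, $I(y')=\{j\}$ and $M(y')=K$.

For (N1), Lemma 1(1) gives $H_+(y')\subseteq H_+(y)$ and $H_-(y')\subseteq H_-(y)$ near $y$. Both pairs partition $\mathbf S$, so the inclusions are equalities. The other assertions follow from Lemma 1(1) for $H_0$.

For (N2), take $u$ from Lemma 1(2) and put $O=u^0\cap\|r\|$. Keep $H_+$ and $H_-$, and replace $H_0$ by $K\cup(H_0(y)\cap\|r_j\|)$.

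#### Encoding iterated power sets

Let $D_0=\{0,1\}$, and let $D_{k+1}$ be the power set of $D_k$. The language $\Omega$ has variables $v^k$ ranging over $D_k$, Boolean connectives, quantifiers, and the atomic formulas $v^0=1$ and $v^k\in w^{k+1}$. Deciding the truth of its sentences is TOWER-hard. This is the problem used by Statman (1979); Mairson (1992) gives the generic reduction from Turing machines. See also Nguyễn (2024, Section 1.1).

Consider the first-order structure whose elements are the fresh nodes. It has the predicate $p$, and a relation $z\mathrel\varepsilon y$ meaning $z\in\mathcal A(y)$. Let $\operatorname{val}_0(y)$ be the truth value of $p$ at $y$, and put
$$\operatorname{val}_{k+1}(y)=\{\operatorname{val}_k(z):z\text{ is fresh and }z\mathrel\varepsilon y\}.$$
Each $\operatorname{val}_k(y)$ depends only on $\mathcal A(y)$ and the value of $p$ at $y$.

The map $\operatorname{val}_k$ is onto $D_k$. This is clear for $k=0$. Given a subset of $D_k$, choose a fresh node for each of its elements. By (N1), each chosen node has a clopen neighbourhood in which all fresh nodes have the same value. Let $\alpha$ define the union of these neighbourhoods. A state satisfying $r$ with belief base $\{\alpha\to\mathsf{good},\neg\alpha\to\mathsf{bad}\}$ is a fresh node, and its $\operatorname{val}_{k+1}$ is the given subset.

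Equality of values is first-order definable. Let $v\approx_0w$ be $p(v)\leftrightarrow p(w)$, and let $v\approx_{k+1}w$ be
$$(\forall v'\mathrel\varepsilon v)(\exists w'\mathrel\varepsilon w)\,v'\approx_kw'\ \wedge\ (\forall w'\mathrel\varepsilon w)(\exists v'\mathrel\varepsilon v)\,v'\approx_kw'.$$
Translate $v^0=1$ by $p(v)$, translate $v^k\in w^{k+1}$ by $(\exists z\mathrel\varepsilon w)\,v\approx_kz$, and let all quantifiers range over fresh nodes. This translation is elementary and preserves truth.

Every occurrence of $\varepsilon$ is the guard of the quantifier that binds its left variable. After renaming variables apart and taking a prenex form, we therefore obtain
$$\sigma=\exists v_1\forall v_2\exists v_3\dots\exists v_n\,\mu$$
and a *parent* $f(j)<j$ for each $j\ge2$, such that every atomic formula of $\mu$ is $p(v_j)$ or $v_j\mathrel\varepsilon v_{f(j)}$. By adding dummy variables, we arrange that the quantifiers alternate as shown, and that the index $j$ of each such atomic formula is at least $2$ and has a child. In particular, $v_n$ does not occur in $\mu$.

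Put $W_n=\mu$ and $W_k=\neg\exists v_{k+1}W_{k+1}$. Then $\sigma$ is equivalent to $\exists v_1W_1$.

In a sequence $v_1,\dots,v_k$ of fresh nodes, the *record* of $v_j$ consists of the set $\mathcal A(v_j)$, the value of $p$ at $v_j$ and, if $j\ge2$, the truth value of $v_j\mathrel\varepsilon v_{f(j)}$.

#### Encoding assignments

Let $\mathsf{addr}_j=\Diamond r_j\wedge\bigwedge_{l\ne j}\neg\Diamond r_l$. For a finite set $\Phi$ of formulas implying $r$, let
$$\nabla\Phi=\Box\big(r\to\bigvee\Phi\big)\wedge\bigwedge_{\varphi\in\Phi}\Diamond\varphi.$$
For each *stage* $k\in\{1,\dots,n\}$, define by downward recursion on $j$:
$$G^k_j=\mathsf{node}\wedge\mathsf{addr}_j\wedge
\begin{cases}
\Box_{\overline{\mathcal E}}\neg r&\text{if }j>k,\\
\nabla\{\mathsf{fresh}\}&\text{if }j=k,\\
\nabla\{G^k_l:f(l)=j\}&\text{if }j<k.
\end{cases}$$
These formulas have size polynomial in $n$. Informally, the marked set of a node with address $\{j\}$ holds $v_j$. It is all of $\|r\|$ before stage $j$, and a set of candidates at stage $j$. Afterwards it holds copies of $v_j$ for the children of $j$.

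Suppose $x\models G^k_1$. The *$1$-carrier* of $x$ is $x$ itself. If $y$ is a $j$-carrier and $j<k$, the members of $M(y)$ with address $\{l\}$ are *$l$-carriers*. Every $j$-carrier satisfies $G^k_j$, and $j$-carriers exist exactly when $j=1$ or $f(j)<k$. A *candidate* of $x$ is a member of $M(y)$ for a $k$-carrier $y$. Candidates exist and are fresh.

For $j\le k$, a $j$-carrier $y$ and a state $z\in M(y)$ yield a *$j$-record* of $x$. It consists of $\mathcal A(z)$, the value of $p$ at $z$ and, if $j\ge2$, the truth value of $z\in\mathcal A(y)$. For $m\le k$, we say that $x$ *follows* $v_1,\dots,v_m$ if, for each $j\le m$, all its $j$-records equal the record of $v_j$.

Suppose $x$ follows $v_1,\dots,v_{k-1}$, and take a candidate as $v_k$. The $k$-record that it yields is then the record of $v_k$. Indeed, for $k\ge2$ every $k$-carrier $y$ has $\mathcal A(y)=\mathcal A(v_{f(k)})$.

The next two lemmas show that moving to a nearby state at the next stage amounts to choosing one more variable.

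**Lemma 4.** *Let $k<n$, and let $x\models G^k_1$ follow $v_1,\dots,v_k$. Every $x'\models G^{k+1}_1$ close enough to $x$ follows $v_1,\dots,v_k$.*

*Proof.* We show by downward induction on $j$ that each $j$-carrier $y$ of $x$ has a neighbourhood $N_y$ with the following property. If $y'\in N_y$ satisfies $G^{k+1}_j$, then all records of index at most $k$ found at or below $y'$ are correct. For $j>k$ there are no such records.

Let $j\le k$. By (N1), each $z\in M(y)$ has an open neighbourhood $O_z$ in which every node has the same attractive set as $z$ and an address included in $I(z)$. Shrink $O_z$ so that the value of $p$ and membership in the clopen set $\mathcal A(y)$ are constant on it. If $j<k$, also require $O_z\subseteq N_z$. Obtain $N_y$ from (N1) with $O=\bigcup_zO_z$.

Let $y'\in N_y$ satisfy $G^{k+1}_j$. Then $\mathcal A(y')=\mathcal A(y)$, and each $z'\in M(y')$ is a node in some $O_z$. So $(y',z')$ yields the same $j$-record as $(y,z)$. If $j=k$, there is nothing more to check. If $j<k$, the addresses $I(z')\subseteq I(z)$ are singletons and hence equal. The induction hypothesis for $z$ then applies to $z'$. ∎

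**Lemma 5.** *Let $k<n$, and let $x\models G^k_1$ follow $v_1,\dots,v_{k-1}$. Let $v_k$ be a candidate of $x$, and let $v_{k+1}$ be any fresh node. Every neighbourhood of $x$ contains a state that satisfies $G^{k+1}_1$ and follows $v_1,\dots,v_{k+1}$.*

*Proof.* For each $j$ with $j=1$ or $f(j)<k$, choose a $j$-carrier $y_j$ so that $y_j\in M(y_{f(j)})$ for $j\ge2$, and $v_k\in M(y_k)$. To do so, first choose the branch leading to $v_k$ and then complete it to a tree. For each child $j$ of $k$, put $y_j=v_k$.

Now $y_j$ is defined whenever $j=1$ or $f(j)\le k$. We have $j\in I(y_j)$, and $M(y_j)=\|r\|$ if $j>k$. For $j\ge2$, the pair $(y_{f(j)},y_j)$ yields the record of $v_{f(j)}$.

We show by downward induction that every neighbourhood of $y_j$ contains some $y'_j\models G^{k+1}_j$ with $\mathcal A(y'_j)=\mathcal A(y_j)$ and with correct records at and below it. Apply (N2) to $y_j$ and $j$, obtaining $O$, and choose $K$ as follows.

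- If $j>k+1$, take $K=\|r\|$.
- If $j=k+1$, take $K=\{v_{k+1}\}$. The record is correct because $\mathcal A(y_j)=\mathcal A(v_{f(j)})$.
- If $j\le k$, each child $l$ has $y_l\in O$. Use the induction hypothesis to choose $y'_l\in O$ that agrees with $y_l$ on $p$ and on membership in $\mathcal A(y_j)$. Take $K=\{y'_l:f(l)=j\}$.

The case $j=1$ proves the lemma. ∎

#### The reduction

Let $1,j_2,\dots,j_m=j$ be the path to $j$ in the parent tree. Define
$$\mathsf{at}_j\psi=\Diamond\big(r\wedge\mathsf{addr}_{j_2}\wedge\dots\wedge\Diamond(r\wedge\mathsf{addr}_{j_m}\wedge\psi)\dots\big).$$
Obtain $\mu^*$ from $\mu$ by replacing $p(v_j)$ with $\mathsf{at}_j\Diamond(r\wedge p)$, and $v_j\mathrel\varepsilon v_{f(j)}$ with $\mathsf{at}_j\Diamond_{\mathcal E\cap\mathcal A}r$. Each index $j$ involved has a child, so $j<n$ and $j$-records exist at stage $n$. Hence, if $x\models G^n_1$ follows $v_1,\dots,v_{n-1}$, then $x\models\mu^*$ exactly when $\mu(v_1,\dots,v_{n-1})$ is true.

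Take the list $\chi_k=G^k_1$ for $k<n$, and $\chi_n=G^n_1\wedge\mu^*$. We show by downward induction on $k$:

1. If $x\models G^k_1$ follows $v_1,\dots,v_k$ and $W_k(v_1,\dots,v_k)$ holds, then $x\in\Theta_k$.
2. If $x\in\Theta_k$ follows $v_1,\dots,v_{k-1}$ and $v_k$ is a candidate of $x$, then $W_k(v_1,\dots,v_k)$ holds.

For $k=n$, both follow from the property of $\mu^*$. Let $k<n$.

If (1) fails, then $x\in\operatorname{cl}\Theta_{k+1}$. By Lemma 4, some $x'\in\Theta_{k+1}$ follows $v_1,\dots,v_k$. By (2) for $k+1$, a candidate of $x'$ witnesses $\exists v_{k+1}W_{k+1}$. This contradicts $W_k$.

If (2) fails, some fresh $v_{k+1}$ makes $W_{k+1}$ true. By Lemma 5 and (1) for $k+1$, we get $x\in\operatorname{cl}\Theta_{k+1}$. This contradicts $x\in\Theta_k$.

For every fresh $v_1$, applying (N2) to a fresh node gives a node with address $\{1\}$ and marked set $\{v_1\}$. Thus (1) and (2) for $k=1$ show that $\sigma$ is true exactly when $\Theta_1\ne\emptyset$. Lemma 3 completes an elementary reduction from $\Omega$ to satisfiability. ∎

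### Proof of Theorem 4

#### Upper bounds

As the proof of Proposition 2 below shows, the condition $y\in\rho(x)$ is a polynomial-time test $\rho(x|P,y|P,c_x(y))$. For each relation of $\mathcal L_{\mathsf{dyn}}$, this test fails when $c_x(y)=\emptyset$.

A *$P$-tree* is a finite rooted tree with vertex labels in $2^P$ and edge labels in $2^J\setminus\{\emptyset\}$. We evaluate formulas at a vertex together with a current label, which is initially its own label. Programs change the current label. The operator $\Box_\rho$ ranges over the children, each with its own label, for which the test succeeds on the current label, the child's label and the edge label.

**Lemma 6.** *A formula $\psi\in\mathcal L_{\mathsf{dyn}}$ covered by $P$ is satisfiable in $\mathbf S$ if and only if it holds at the root of a $P$-tree. The size of the tree can be bounded by an exponential of a polynomial in $|P|+|\psi|$.*

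*Proof.* Given a tree, assign pairwise distinct states to its vertices from the leaves upwards, using Lemma 1(3). The state of a vertex agrees with its label on $P$. Its colouring gives the state of each child the corresponding edge label, and gives $\emptyset$ to all other states. This is a colouring because finite sets are closed.

Conversely, let $x\models\psi$. Give $x$ one child $y$ for each triple that occurs, consisting of $y|P$, a nonempty value $c_x(y)$, and the set of subformulas of $\psi$ true at $y$. Label the child with $y|P$ and the edge with $c_x(y)$. Repeat down to the depth of $\psi$. This tree has the stated size.

In both constructions, truth is preserved by induction on subformulas, simultaneously for all current labels. In the second, the induction concerns subformulas whose depth does not exceed the number of levels still to be built. The program case holds because changing $x|P$ leaves $c_x$ unchanged. The modal case holds because states of colour $\emptyset$ are never accessible. ∎

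Hence satisfiability for $\mathcal L_{\mathsf{dyn}}$ is in NEXP. For $\mathcal L$, a vertex needs only one child for each false box subformula. The usual depth-first search (Ladner 1977) then decides satisfiability in polynomial space.

For model checking, take the least signature $P$ that covers $\varphi$ and contains the true coordinates of the input state. This state, and every state obtained from it by changing coordinates in $P$, has the constant colouring $J$. Let $\delta_{a'}$ be the conjunction of literals describing $a'\in2^P$. At such a state with restriction $a$, the formula $\Box_\rho\psi$ holds exactly when
$$\delta_{a'}\wedge\neg\psi\text{ is unsatisfiable for every }a'\text{ with }\rho(a,a',J).$$
For $\mathcal L$ this can be checked in polynomial space.

For $\mathcal L_{\mathsf{dyn}}$ we use the census method of Hemachandra (1989). There are at most exponentially many queries $\delta_{a'}\wedge\neg\psi$, each of polynomial size. Given all the answers, $\varphi$ can be evaluated in exponential time. The assertion that at least $k$ queries are satisfiable is in NEXP. So binary search finds their exact number with polynomially many oracle calls. One last call guesses that many satisfiable queries together with their trees. All other queries must then be unsatisfiable, so this call can evaluate $\varphi$.

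#### Lower bounds

For formulas built from atoms with Boolean connectives and $\Box_1$, we have $x_\emptyset\models\Diamond_1\psi$ exactly when $\psi$ is satisfiable in K (Lorini 2019, Theorem 10 and Proposition 16). That problem is PSPACE-hard (Ladner 1977).

For $\mathcal L_{\mathsf{dyn}}$, let $K\in\mathrm{NEXP}$. For each length $\ell$ one can construct, in time polynomial in $\ell$, a Boolean formula $F$ such that for all words $w$ of length $\ell$,
$$w\in K\iff\exists g\ \forall z,u_1,u_2,u_3\ \ F(w,z,u_1,u_2,u_3,g(u_1),g(u_2),g(u_3)).$$
Here $z$ and the $u_i$ are tuples of bits, and $g$ is a Boolean function. This is the NEXP-completeness of oracle-3-satisfiability (Babai, Fortnow, and Lund 1991). To obtain a single $F$ for all $w$, take a circuit that runs their reduction on $w$ and evaluates the resulting formula. Add its gate values to $z$, and let $F$ say that correct gate values give output $1$.

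We use one agent. For each Boolean variable $v$, choose a different tautology $\beta_v$ and represent $v$ by $\triangle\beta_v$. Adding or removing $\beta_v$ does not change the agent's epistemic alternatives. For a tuple $v$ of variables, let $\mathsf{choose}(v)$ be the composition of the programs $+\beta_{v_l}\cup-\beta_{v_l}$. For a tuple $q$ of atoms of the same length, let $\mathsf{load}(q,v)$ be the composition of the programs
$$-q_l\,;\,-\neg q_l\,;\,\big((?v_l;+q_l)\cup(?\neg v_l;+\neg q_l)\big).$$
Take disjoint tuples of atoms $p$ and $q$, of the lengths of $u_1$ and $w$. Put $\gamma_i=\langle\mathsf{load}(p,u_i)\rangle\Diamond\top$ and
$$\Psi=[\mathsf{choose}(z,u_1,u_2,u_3)]\,F(q,z,u_1,u_2,u_3,\gamma_1,\gamma_2,\gamma_3).$$

For a state $x$, let $g_x(u)=1$ if its belief base, with the literals over $p$ removed, is consistent with the valuation $u$ of $p$. The program $\mathsf{choose}$ does not change $g_x$, and $\gamma_i$ evaluates to $g_x(u_i)$. So $x\models\Psi$ exactly when $g_x$ is a witness for the word given by the atoms $q$ at $x$.

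Every function $g$ occurs with every word. Indeed, take the belief base $\{\gamma\wedge\gamma\}$, where $\gamma$ is a formula over $p$ with truth table $g$. Hence $w\in K$ exactly when some state giving $q$ the value $w$ satisfies $\Psi$.

Now consider a polynomial-time machine with oracle $K$, on a given input. By padding, assume that it asks exactly $m$ queries, all of length $\ell$. By the Cook–Levin construction, there is a polynomial-size formula $C(w_1,\dots,w_m,e,h)$ saying that $h$ is an accepting run with queries $w_k$ and answers $e_k$. Consider
$$\langle\mathsf{choose}(w_1,\dots,w_m,e,h)\rangle\Big(C\wedge\bigwedge_{k\le m}\big(e_k\leftrightarrow\langle\mathsf{load}(q,w_k)\rangle\Diamond\Psi\big)\Big).$$
Starting from $x_\emptyset$, the epistemic alternatives after $\mathsf{choose}$ and $\mathsf{load}(q,w_k)$ are exactly the states giving $q$ the value $w_k$. The $k$-th equivalence therefore says that the answer $e_k$ is correct. The formula holds at $x_\emptyset$ if and only if the machine accepts. ∎

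### Proofs of the propositions

#### Proof of Proposition 1

The formula $\varphi_0$ holds at $x_\emptyset$ exactly when some state of the model satisfies $\psi=\Diamond_1\top\wedge\Box_1\Diamond_1\top$.

In $\mathbf S$, take $B_1=\{\neg\triangle_1\beta:\beta\in\mathcal L_0\}$. Its alternatives are the states at which agent 1 has an empty base, so $\psi$ holds.

Let $\Gamma$ be finite. To obtain $\Gamma'$, add $\gamma=\bigwedge_{\beta\in\Gamma_1}\neg\triangle_1\beta$ to $\Gamma_1$. Take a state with $B_1=\{\gamma\}$. At each of its alternatives in $\mathbf S_{\Gamma'}$, agent 1 has base $\emptyset$ or $\{\gamma\}$. Both bases have $x_\emptyset$ as an alternative, so $\psi$ holds.

To obtain $\Gamma''$, add to $\Gamma_1$ a contradiction $\beta$ such that $\triangle_1\beta$ occurs in no formula of $\Gamma_1$. Suppose $y\in\mathcal E_1(x)$ with $x,y\in\mathbf S_{\Gamma''}$. Adding $\beta$ to agent 1's base at $y$ gives an alternative of $x$ that has no alternatives itself. So $\psi$ fails throughout $\mathbf S_{\Gamma''}$. ∎

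#### Proof of Proposition 2

Let $F_j(x)$ be the intersection of the contents of all coordinates of sort $j$ that are true at $x$. Then $\mathcal A_i(x)$ and $\mathcal R_i(x)$ are the complements of $F_{(i,+)}(x)$ and $F_{(i,-)}(x)$, and
$$\mathcal E_i(x)=F_{(i,0)}(x)\cap\big(F_{(i,+)}(x)\cup\|\mathsf{good}_i\|\big)\cap\big(F_{(i,-)}(x)\cup\|\mathsf{bad}_i\|\big).$$
We have $y\in F_j(x)$ exactly when $j\in c_x(y)$ and $y$ lies in the content of each coordinate of sort $j$ in $P$ that is true at $x$. Since $P$ is a signature, the latter condition depends only on $x|P$ and $y|P$. Thus $y\in\rho(x)$ can be tested in polynomial time from $x|P$, $y|P$ and $c_x(y)$.

Now use induction on formulas. Coordinates are read from $x|P$. To evaluate $\Box_\rho\psi$, run through the pairs $(t,b)$ in the second component of $\tau_d(x)$. Apply the test to each pair, and evaluate $\psi$ at $t$ when it succeeds. A program changes only $x|P$ and leaves the second component fixed. Its relation can therefore be computed on the finite set $2^P$, with its tests evaluated recursively. Tabulating the results gives the time bound. ∎
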